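# Link Prediction without the Alternatives Axiom: Katz Mixtures on Unweighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Zohar characterized the Katz score and shortest-path distance by a common set of property templates. One of these, the alternatives axiom, prescribes how the scores of different routes are combined. We ask which functions become possible when it is replaced by the requirement that adding an edge never lowers a score.

We consider unweighted directed graphs and keep the splitting, relevance and series axioms, with any associative, commutative and strictly increasing series operation. Suppose that a function satisfies these axioms wherever the Katz score with parameter $\beta_0$ converges. We prove that, within strongly connected graphs, it either ties all pairs or ranks them, up to the breaking of ties, by a unique geometric mixture of distance and of Katz scores with parameters at most $\beta_0$. If the axioms hold on all graphs, the only nontrivial rankings left compare distances first and then walk counts, lexicographically. Under these axioms, no function can trade length against the number of routes and also avoid the divergence of the Katz score.

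## 1 Introduction

A link prediction function scores a pair of vertices according to the evidence that a network offers for a connection between them. Often the evidence consists of the routes from one vertex to the other, and the designer must decide how many long routes are worth one short route. Distance refuses this trade. The Katz score (Katz 1953) makes it at a fixed rate $\beta$, but diverges on graphs whose spectral radius is at least $1/\beta$.

Cohen and Zohar (2015) put both functions on an axiomatic footing. Most of their axioms are structural: irrelevant parts of the graph may be deleted, vertices may be split, and graphs joined in series may be scored separately. The alternatives axiom is different. It states that the score is an aggregate of the scores obtained by committing to a first edge. The aggregate is a sum for Katz and a minimum for distance, so this axiom already contains much of the formula being characterized. Other treatments of path-based scores also start from a rule for combining routes (e.g., Zhu et al. 2021). It is natural to ask what the structural axioms say when no such rule is given.

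The closest results come from other fields. Mu et al. (2024) showed that a statistic of bounded random variables that is monotone, and additive over independent sums, is a mixture of normalized cumulant generating functions. On larger domains fewer mixtures survive (Pomatto, Strack, and Tamuz 2020). Fritz (2023) proved general comparison theorems for preordered semirings, including polynomials with nonnegative coefficients. For graphs, Chebotarev (2012) used logarithms of Katz scores to build distances that add across cut vertices and tend to the shortest-path distance.

Our treatment of acyclic graphs adapts the argument of Mu et al. Cycles need a new argument. We assume no continuity, and once cycles are present the axioms do not even make the score a function of the walk counts.

Our contributions, all for unweighted graphs and for the series operations described in the abstract, are the following.

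- We characterize, up to the breaking of ties, the rankings that the structural axioms and monotonicity allow among pairs with the same *core*, i.e., the same relevant cyclic part. This covers all pairs of a strongly connected graph. Apart from the trivial ranking, they are given by mixtures of Katz scores, with distance as a limiting case (Theorem 4.1).
- When scores multiply in series, we show that the score is exactly such a mixture times a factor that depends only on the core (Theorem 4.2).
- We show that only lexicographic rankings of such pairs survive if the axioms hold on all graphs (Theorem 4.3). Moreover, a function that trades length against routes at a given rate cannot satisfy the axioms beyond the corresponding Katz threshold (Corollary 4.4).

## 2 Formal Framework

**Graphs.** Graphs are finite, simple and directed, with no self-edges. They are unweighted, or equivalently have constant weights, as in the characterization of Katz by Cohen and Zohar. A *triple* $\tau=(G,u,v)$ consists of a graph and distinct vertices $u,v$ such that $v$ is reachable from $u$. Let $N_j(\tau)$ be the number of walks of length $j$ from $u$ to $v$. The *walk series* of $\tau$ is
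$$K_\tau(x)=\sum_j N_j(\tau)\,x^j .$$
We write $\operatorname{ord}K$ for the least exponent occurring in a series $K$. Thus $\operatorname{ord}K_\tau$ is the distance from $u$ to $v$.

**Cores.** Let $\Upsilon_{\rm path}(\tau)$ be the subgraph formed by all walks from $u$ to $v$. The *core* of $\tau$ is the subgraph of $\Upsilon_{\rm path}(\tau)$ induced by those vertices that both reach, and are reachable from, a cycle of $\Upsilon_{\rm path}(\tau)$. It contains all such cycles, and no walk leaves it and later returns.

Two triples have the *same core* if their cores are isomorphic graphs. The positions of $u$ and $v$ play no role here. In particular, all pairs of a strongly connected graph have the same core, and so do all triples on acyclic graphs.

For $1<R\le\infty$, let $\mathcal G_R$ be the set of triples whose core has spectral radius less than $R$. (The empty core has spectral radius 0.) For finite $R$, these are exactly the triples for which $K_\tau(1/R)$ converges. The set $\mathcal G_\infty$ contains all triples, and we put $1/\infty=0$.

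**Link Prediction Functions.** A *link prediction function* on $\mathcal G_R$ maps triples to a totally ordered set $S$ and gives isomorphic triples the same score. Greater scores indicate more likely links, so for a function such as distance we reverse the usual order. Nothing is assumed outside $\mathcal G_R$.

**Function 2.1** (Katz). *For $0<\beta\le 1/R$, let ${\rm katz}^\beta(\tau)=K_\tau(\beta)$.*

To put these scores and distance on a common scale, define
$$\delta_\beta(K)=\frac{\log K(\beta)}{\log\beta}\quad(0<\beta<1),\qquad \delta_0(K)=\operatorname{ord}K .$$
This quantity is continuous in $\beta$ on any interval $[0,\beta_0]\subset[0,1)$ on which $K$ converges. It satisfies $\delta_\beta(KK')=\delta_\beta(K)+\delta_\beta(K')$ and $\delta_\beta(x)=1$.

**Function 2.2** (Katz Mixture). *For a finite Borel measure $\mu\geq 0$ on $[0,1/R]$, let*
$$\delta_\mu(K)=\int\delta_\beta(K)\,d\mu(\beta),\qquad {\rm mix}^\mu(\tau)=e^{-\delta_\mu(K_\tau)} .$$

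A mass of $\log(1/\beta)$ at $\beta$ gives ${\rm katz}^\beta$, and a mass at 0 gives a score that decays exponentially with distance. Finitely many masses give products of positive powers of these scores, such as $\sqrt{{\rm katz}^{\beta_1}\cdot{\rm katz}^{\beta_2}}$.

**Function 2.3** (Lexicographic Walk Counts). *For $k\in\{0,1,2,\dots,\infty\}$, let ${\rm lex}^k(\tau)$ consist of the first $k$ entries of $(-d,N_d,N_{d+1},\dots)$, where $d$ is the distance from $u$ to $v$. Scores are ordered lexicographically.*

Thus ${\rm lex}^0$ ties all pairs, ${\rm lex}^1$ is distance, and ${\rm lex}^2$ breaks ties in distance by the number of shortest paths.

## 3 Link Prediction Axioms

The first three properties are due to Cohen and Zohar (2015).

**Series Graphs.** The first property concerns two graphs that are traversed one after the other. Throughout, $\oplus$ is an operation on $S$ that is associative, commutative and strictly increasing in each argument. Examples are addition, and multiplication of positive numbers.

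**Property 1. SERIES: ($\oplus$-SNK, $\oplus$-SRC).** Let $G$ be the union of graphs $G_1\ni u$ and $G_2\ni v$ that share a single vertex $w\neq u,v$. If $w$ is a sink of $G_1$ or a source of $G_2$, then
$$f(G,u,v)=f(G_1,u,w)\oplus f(G_2,w,v).$$

**Splitting Vertices.** An *incoming split* of $y$ creates a vertex $y'$ with the same outgoing neighbors as $y$, and moves one incoming edge of $y$ to $y'$. An *outgoing split* is the same operation with directions reversed. These are instances of state splitting in symbolic dynamics (Williams 1973).

**Property 2. SPLITTING: (IN-SPLT, SAMEOUT-SPLT).** An incoming or outgoing split of a vertex other than $u$ and $v$ does not change $f(G,u,v)$.

**Irrelevant Portions.** Only walks from $u$ to $v$ provide evidence for a link.

**Property 3. RELEVANT SUBGRAPH: ($\Upsilon_{\rm path}$-REL).** $f(G,u,v)=f(\Upsilon_{\rm path}(G,u,v),u,v)$.

**Additional Routes.** Our replacement for the alternatives axiom says that additional routes do no harm, without saying how they are combined. It resembles score monotonicity for centrality measures (Boldi and Vigna 2014).

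**Property 4. MONOTONICITY: (MON).** If $G$ is a subgraph of $G'$, then $f(G,u,v)\le f(G',u,v)$.

We call a function on $\mathcal G_R$ *$R$-admissible* if it satisfies Properties 1–4 whenever the triples involved lie in $\mathcal G_R$.

## 4 Characterizing Link Prediction Functions

We first state the results and then prove them.

**Theorem 4.1.** *Let $1<R\le\infty$, and let $f$ be $R$-admissible. Either $f$ gives equal scores to any two triples with the same core, or there is a unique probability measure $\mu$ on $[0,1/R]$ such that*
$${\rm mix}^\mu(\tau)>{\rm mix}^\mu(\tau')\ \Longrightarrow\ f(\tau)>f(\tau')$$
*for all $\tau,\tau'\in\mathcal G_R$ with the same core. Every probability measure on $[0,1/R]$ occurs.*

By uniqueness, different probability measures give different rankings. In particular, if $\mu$ is not a point mass, then ${\rm mix}^\mu$ is not a rescaling of distance or of any ${\rm katz}^\beta$ with $\beta\le 1/R$.

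**Theorem 4.2.** *Let $1<R\le\infty$, let $S=(0,\infty)$, and let $\oplus$ be multiplication. Then $f$ is $R$-admissible if and only if*
$$f=h\cdot{\rm mix}^\mu,$$
*where $\mu$ is a finite measure on $[0,1/R]$ and $h$ is an $R$-admissible function that depends only on the core. Both $\mu$ and $h$ are unique.*

The factor $h$ cannot be omitted. For example, it may be the exponential of the number of closed walks of length 3 in the core. It has no effect on the ranking within a strongly connected graph.

**Theorem 4.3.** *Let $f$ be $\infty$-admissible. There is a $k\in\{0,1,\dots,\infty\}$ such that, for all $\tau,\tau'$ with the same core,*
$${\rm lex}^k(\tau)>{\rm lex}^k(\tau')\ \Longrightarrow\ f(\tau)>f(\tau'),$$
*and, if $k$ is finite, ${\rm lex}^k(\tau)={\rm lex}^k(\tau')$ implies $f(\tau)=f(\tau')$. Every $k$ occurs.*

**Corollary 4.4.** *Let $B,\ell\ge1$ be integers. If $R>B^{1/\ell}$, no $R$-admissible function scores $B$ internally disjoint paths of length $\ell+2$ strictly above a single path of length 2. If $1<R<B^{1/\ell}$, then ${\rm katz}^{1/R}$ does so.*

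None of Properties 1, 2 and 4 can be dropped from this impossibility. Each function below is finite on all graphs, prefers sufficiently many paths of length 3 to one path of length 2, and satisfies the other three properties.

- Without series: the communicability $\sum_jN_j/j!$ (Estrada and Hatano 2008).
- Without splitting: reliability, where each edge survives with probability $1/2$ and vertices do not fail.
- Without monotonicity: the number of shortest paths.

The proofs have two parts. We verify that the functions of Section 2 are admissible, and then show that the properties leave no other choice.

### The Functions Satisfy the Properties

Identifying $y'$ with $y$ after a split gives a length-preserving bijection of the walks from $u$ to $v$. Thus splitting preserves $K_\tau$, and so does deleting irrelevant portions. Series composition multiplies walk series, since a walk can be cut at its first visit to $w$ in the sink case and at its last visit in the source case. Adding edges can only increase coefficients. Hence ${\rm mix}^\mu$ is admissible with $\oplus=\times$. Likewise, the number of closed walks of a given length in the core is preserved by splitting, adds in series and is monotone. This justifies the example of $h$.

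For ${\rm lex}^k$, let $U_0$ be the multiplicative group of formal Laurent series over $\mathbb Q$ whose lowest nonzero coefficient is positive. It is totally ordered by setting $Z\prec Z'$ when the lowest nonzero coefficient of $Z'-Z$ is positive. It has the convex subgroups
$$U_1=\{Z:\operatorname{ord}Z=0\},\qquad U_k=1+x^{k-1}\mathbb Q[[x]]\quad(k\ge2),\qquad U_\infty=\{1\}.$$
Define ${\rm lex}^k$ on $U_0$ as in Function 2.3. Then ${\rm lex}^k(Z)$ represents the class of $Z$ in the ordered group $U_0/U_k$. Hence ${\rm lex}^k$ is $\infty$-admissible with $S=U_0/U_k$.

### The Properties Force These Functions

Fix an $R$-admissible $f$. Since $\oplus$ is strictly increasing, it is cancellative. Therefore $S$ embeds in its group of differences $\Gamma$, a totally ordered abelian group, which we write additively.

Let $\mathcal P$ be the set of Laurent polynomials in $x$ with nonnegative integer coefficients. The sign $\le$ between series compares them coefficient by coefficient.

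**A Normal Form.** Let $C$ be a graph, possibly empty, with adjacency matrix $A$ of spectral radius less than $R$. An *attachment* $(s,p,q)$ to $C$ consists of $s\in\mathcal P$, a row vector $p$ and a column vector $q$ over $\mathcal P$. The vectors are indexed by the vertices of $C$, and we require the *series*
$$s+\sum_{j\ge0}x^jpA^jq$$
to be nonzero.

If all exponents in $s,p,q$ are at least 2, the attachment describes a triple. Add vertices $u,v$ to $C$. For each term $x^j$ of $s$, $p_i$ or $q_i$, counted with multiplicity, add a path of length $j$ with new inner vertices. The path leads from $u$ to $v$, from $u$ to $i$, or from $i$ to $v$, respectively. Let $\Phi(s,p,q)$ be the score of this triple.

**Lemma 4.5.** *Let $(G,u,v)$ be a triple in which $u$ is a source and $v$ is a sink. Suppose that $C$ is an induced subgraph that avoids $u,v$ and contains all cycles, and that no walk leaves $C$ and returns. Let $s$, $p_i$ and $q_i$ count, by length, the walks with no inner vertex in $C$ from $u$ to $v$, from $u$ to $i$, and from $i$ to $v$. If all these walks have length at least 2, then $f(G,u,v)=\Phi(s,p,q)$.*

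*Proof.* The vertices outside $C\cup\{u,v\}$ induce an acyclic graph. Process them in topological order, using incoming splits to replace each by copies with at most one incoming edge. This does not change the in-degree of a vertex already processed.

Next process the resulting vertices in reverse topological order, using outgoing splits to replace each by copies with at most one outgoing edge. This does not change the out-degree of a vertex already processed in this pass, and in-degrees remain at most 1.

The outside vertices now form disjoint paths. The splits have preserved $C$, $s$, $p$ and $q$, and there is still no walk that leaves $C$ and returns. Paths that do not lead from $u$ to $v$, from $u$ to $C$, or from $C$ to $v$ may be deleted by Property 3. What remains is the triple described by $(s,p,q)$. ∎

Let $e$ be the score of a single edge. Adding an edge before $u$ or after $v$ and applying Property 1 and Lemma 4.5 gives
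$$\Phi(xs,xp,q)=\Phi(xs,p,xq)=\Phi(s,p,q)+e.$$
We may therefore extend $\Phi$ to all attachments by
$$\Phi(s,p,q)=\Phi(x^{a+b}s,\,x^ap,\,x^bq)-(a+b)e,$$
which is independent of $a$ and $b$ when both are large. When $C$ is empty we write $\varphi(s)$ for this value. Thus $\varphi(x)=e$ and $\varphi(1)=0$. The following rules hold.

- **(R1)** $\Phi$ is nondecreasing in every coefficient of $s$, $p$ and $q$.
- **(R2)** $\Phi(Ds,Dp,q)=\Phi(Ds,p,Dq)=\varphi(D)+\Phi(s,p,q)$ for nonzero $D\in\mathcal P$.
- **(R3)** $\Phi(s,\,p+\tilde p,\,q)=\Phi(s+\tilde pq,\ p+x\tilde pA,\ q)$ for any row vector $\tilde p$ over $\mathcal P$.
- **(R4)** $\Phi(s,\,p,\,q+\tilde q)=\Phi(s+p\tilde q,\ p,\ q+xA\tilde q)$ for any column vector $\tilde q$ over $\mathcal P$.

To check them, multiply by powers of $x$ so that all exponents are at least 2. Rule (R1) is then Property 4. For (R2), place the triple described by $D$ in series, on either side, and apply Lemma 4.5. For (R3), it suffices to treat a single term $x^j$ in coordinate $i$. Make an incoming split of $i$ along the last edge of the corresponding path. Then apply Lemma 4.5, with the new vertex outside $C$. Rule (R4) is symmetric.

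We refer to (R3) and (R4) as *unrolling* $\tilde p$ and $\tilde q$. By (R1) and (R2), $\varphi$ is monotone and $\varphi(PQ)=\varphi(P)+\varphi(Q)$.

Every $\tau\in\mathcal G_R$ satisfies $f(\tau)=\Phi(s,p,q)$ for an attachment to its core whose series is $K_\tau$. To obtain it, delete the irrelevant portion, add two edges before $u$ and two after $v$, apply Lemma 4.5, and remove the added powers of $x$.

**Cycles Limit the Value of Long Routes.** The next lemma uses the fact that $f$ must also score graphs with many cycles.

**Lemma 4.6.** *Let $P,Q\in\mathcal P$ be nonzero.*

1. *Let $B\ge1$ and $\ell\ge2$ be integers with $B^{1/\ell}<R$. If $P/(1-Bx^\ell)\le Q/(1-Bx^\ell)$, then $\varphi(P)\le\varphi(Q)$.*
2. *If $P(1/r)<1$ for some $r\in(1,R)$, then $\varphi(P)\le0$.*

*Proof.* (1) Let $C$ consist of $B$ cycles of length $\ell$ that share exactly one vertex $z$. Its spectral radius is $B^{1/\ell}$. Write $\Psi(s,P)$ for $\Phi(s,p,q)$, where $p_z=P$, $q_z=1$ and all other coordinates vanish. By (R2), $\Psi(0,P)=\varphi(P)+\Psi(0,1)$. Unrolling a term $\ell$ times gives
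$$\Psi(s,\,P+x^j)=\Psi(s+x^j,\ P+Bx^{j+\ell}).$$

Take $n$ greater than all exponents of $P$ and $Q$. Apply this identity until every exponent in the second argument lies in $[n,n+\ell)$. We get $\Psi(0,P)=\Psi(P_1,P_2)$, where $P_1$ and $P_2$ collect the terms of $P/(1-Bx^\ell)$ with exponents below $n$ and in $[n,n+\ell)$, respectively. The same holds for $Q$. By (R1), $\Psi(0,P)\le\Psi(0,Q)$, and we cancel $\Psi(0,1)$.

(2) The numbers $B^{1/\ell}$ with $\ell\ge2$ are dense in $(1,\infty)$, so we can choose $\varrho=B^{1/\ell}\in[r,R)$. All exponents of $P$ are positive, since $P(1/r)<1$. Hence $P(1/\varrho)<1$, and $P(1/\varrho)^k\le1/B$ for some $k\geq 1$.

Let $g=1+x+\dots+x^{\ell-1}$. For $j\ge0$, the coefficient of $x^j$ in $g/(1-Bx^\ell)$ is $B^{\lfloor j/\ell\rfloor}$, which lies in $[\varrho^j/B,\ \varrho^j]$. The coefficient of $x^j$ in $P^kg/(1-Bx^\ell)$ is therefore at most $\varrho^jP(1/\varrho)^k\le\varrho^j/B$. By (1), $\varphi(P^kg)\le\varphi(g)$, so $k\varphi(P)\le0$. ∎

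Corollary 4.4 follows by taking $P=Bx^\ell$ in part (2). Its second claim is the inequality $BR^{-\ell-2}>R^{-2}$.

**Cancelling a Common Core.** We cannot approximate the score of a cyclic graph by scores of acyclic ones, because of factors such as $h$. The key step shows that a *difference* of two scores can be bounded in this way. For a series $Z=\sum_j Z_jx^j$, put $\|Z\|_r=\sum_j|Z_j|r^{-j}$.

**Lemma 4.7.** *Let $\tau,\tau'\in\mathcal G_R$ have the same core, and let $r\in(1,R)$ exceed its spectral radius. For every $\varepsilon>0$ there are nonzero $P,Q\in\mathcal P$ such that $\|P-K_\tau\|_r<\varepsilon$, $\|Q-K_{\tau'}\|_r<\varepsilon$, and*
$$f(\tau)-f(\tau')\le\varphi(P)-\varphi(Q).$$

*Proof.* If the core is empty, take $P=K_\tau$ and $Q=K_{\tau'}$. Otherwise, represent $\tau$ and $\tau'$ by attachments $(s,p,q)$ and $(s',p',q')$ to the common core $C$. Every vertex $i$ of $C$ lies on a walk between the two distinguished vertices of $\tau'$. Hence there are $k_i,l_i\ge0$ and integers $a_i,b_i$ with
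$$x^{a_i}\le(x^{k_i}p'A^{k_i})_i,\qquad x^{b_i}\le(x^{l_i}A^{l_i}q')_i .$$

Let $m$ and $n$ be large. Unrolling all of $p$ and then all of $q$, each $n$ times, gives $f(\tau)=\Phi(\bar s,\bar p,\bar q)$, where
$$\bar s=s+\sum_{j<2n}x^jpA^jq,\qquad \bar p=x^npA^n,\qquad \bar q=x^nA^nq .$$
Define
$$Q=s'+\sum_{j<m}x^jp'A^jq',\qquad E_i=x^{-a_i}Q\,\bar p_i,\qquad F_i=x^{-b_i}\bar q_i,$$
and put $E=\sum_iE_i$, $F=\sum_iF_i$ and $P=(\bar s+E)(1+F)$. By (R2),
$$\varphi(P)+f(\tau')=\Phi\big(Ps',\ (\bar s+E)p',\ (1+F)q'\big).$$

We rewrite the right-hand side in three steps, each acting on different summands.

1. Unroll the summand $\bar sp'$ of the second argument $m$ times. The first argument was at least $\bar ss'$, and it gains at least $\bar s\sum_{j<m}x^jp'A^jq'$. It is now at least $Q\bar s$, and later unrolling only increases it.
2. For each $i$, unroll the summand $E_ip'$ exactly $k_i$ times. Coordinate $i$ of the second argument is now at least $E_ix^{a_i}=Q\bar p_i$.
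3. For each $i$, unroll the summand $F_iq'$ exactly $l_i$ times. Coordinate $i$ of the third argument is now at least $F_ix^{b_i}=\bar q_i$.

By (R1) and (R2),
$$\varphi(P)+f(\tau')\ \ge\ \Phi(Q\bar s,\,Q\bar p,\,\bar q)\ =\ \varphi(Q)+f(\tau).$$

Finally, $r^{-n}A^n$ tends to 0 geometrically. Fix $m$ so that $Q\ne0$ and $\|Q-K_{\tau'}\|_r<\varepsilon$. As $n\to\infty$, the norms $\|\bar s-K_\tau\|_r$, $\|E\|_r$ and $\|F\|_r$ tend to 0. Hence so does $\|P-K_\tau\|_r$. ∎

We record two consequences of letting $\varepsilon\to0$, both of which also apply to $Q$ and $K_{\tau'}$.

- **(A1)** For any fixed $J$, the polynomial $P$ eventually agrees with $K_\tau$ at all exponents up to $J$. Indeed, the coefficients are integers, so a disagreement would contribute at least $r^{-J}$ to the norm.
- **(A2)** $\delta_\beta(P)\to\delta_\beta(K_\tau)$ uniformly on $[0,1/R]$. Indeed, the two series eventually have the same order $d$. Since $K_\tau(\beta)\ge\beta^d$, we then have $|P(\beta)/K_\tau(\beta)-1|\le r^d\varepsilon$ for $0<\beta\le1/r$, while $|\log\beta|\ge\log r$.

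**Finding the Measure.** Put $\eta=-\varphi(x)$. By Lemma 4.6(2), $\eta\ge0$. For nonzero $P\in\mathcal P$, $r\in(1,R)$ and integers $a$ and $b\ge1$, we have
$$\varphi(P)\ge-(\operatorname{ord}P)\,\eta,\qquad\text{and}\qquad b\,\varphi(P)\le a\eta\ \text{ if }\ a/b>\log_rP(1/r). \tag{1}$$
The first inequality is (R1). The second is Lemma 4.6(2) applied to $x^aP^b$.

Suppose that $\eta>0$. Let $\Gamma_0$ be the subgroup of elements lying between two integer multiples of $\eta$. We measure them in units of $\eta$ by the usual map
$$\operatorname{st}(\gamma)=\inf\{a/b:\ a,b\in\mathbb Z,\ b\ge1,\ b\gamma\le a\eta\}.$$
This is a nondecreasing homomorphism $\Gamma_0\to\mathbb R$ with $\operatorname{st}(\eta)=1$. By (1), $\lambda(P)=\operatorname{st}(\varphi(P))$ is defined for all nonzero $P\in\mathcal P$. It is monotone, turns products into sums, and satisfies
$$\lambda(x)=-1,\qquad \lambda(P)\le\log_rP(1/r)\quad(1<r<R). \tag{2}$$

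The next lemma follows the scheme of Mu et al. (2024), in which a comparison theorem is followed by the Riesz representation theorem. We use the one-variable form of a theorem of Pólya (1928): if a real Laurent polynomial is positive on $(0,\infty)$, then its product with some power of $1+x$ has nonnegative coefficients.

**Lemma 4.8.** *If $\eta>0$, there is a probability measure $\mu$ on $[0,1/R]$ such that $\lambda(P)=-\delta_\mu(P)$ for all nonzero $P\in\mathcal P$. Moreover, any finite measure $\mu$ on $[0,1/R]$ is determined by the values $\delta_\mu(P)$.*

*Proof.* We first show that
$$\delta_\beta(P)\ge\delta_\beta(Q)\ \text{ for all }\beta\in[0,1/R]\quad\Longrightarrow\quad\lambda(P)\le\lambda(Q). \tag{3}$$
It suffices to treat the case of strict inequality everywhere. The general case follows by comparing $xP^k$ with $Q^k$, which gives $k\lambda(P)-1\le k\lambda(Q)$ for all $k$.

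By continuity, there is a $t\in(1,R)$ such that the strict inequality holds on $[0,1/t]$. Thus $P(\beta)<Q(\beta)$ on $(0,1/t]$. Choose $t<t'<r<R$, and let $E_M=\lceil (t')^M\rceil x^M$.

There are constants $c,D\ge0$ such that $P(\beta)/Q(\beta)\le c(t\beta)^D$ for all $\beta\ge1/t$. On the same range, $E_M(\beta)\ge(t'/t)^M(t\beta)^M$. For all large $M$, therefore, $Q(1+E_M)-P$ is positive on all of $(0,\infty)$. By Pólya's theorem,
$$(1+x)^NP\le(1+x)^NQ(1+E_M)$$
for some $N$. Applying $\lambda$, cancelling, and using (2), we obtain
$$\lambda(P)\le\lambda(Q)+\log_r\big(1+E_M(1/r)\big).$$
The last term tends to 0 as $M\to\infty$, since $t'<r$. This proves (3).

Let $\mathcal D$ be the additive group of functions $\beta\mapsto\delta_\beta(P)-\delta_\beta(Q)$ on $[0,1/R]$. It contains the constant 1. By (3), assigning the value $\lambda(Q)-\lambda(P)$ to such a function gives a well-defined, additive and monotone map $\Lambda$, with $\Lambda(1)=1$. It extends linearly to the rational span of $\mathcal D$, where $|\Lambda(g)|\le\|g\|_\infty$.

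This span is dense in the continuous functions on $[0,1/R]$. To see this, let $\sigma$ be a finite signed measure that annihilates $\mathcal D$. Taking $P=b+ax$ and $Q=b$ shows that
$$\int\frac{\log(1+y\beta)}{\log\beta}\,d\sigma(\beta)=0$$
for all positive rational $y$, where the integrand is 0 at $\beta=0$. The integral is analytic in $y$ for $|y|<1$. Hence $\int(\beta^k/\log\beta)\,d\sigma=0$ for all $k\ge1$. By the Weierstrass approximation theorem, $(\beta/\log\beta)\,d\sigma$ is the zero measure, so $\sigma$ is concentrated at 0. Since $\sigma$ annihilates the constant 1, it vanishes.

This proves density, and also the last claim of the lemma. The map $\Lambda$ now extends to a linear functional of norm 1 with $\Lambda(1)=1$. By the Riesz representation theorem, it is integration against a probability measure. ∎

We can now prove the three theorems.

*Proof of Theorem 4.1.* Let $\tau$ and $\tau'$ have the same core. If $\eta=0$, then $\varphi$ vanishes by (1). Lemma 4.7, applied in both directions, gives $f(\tau)=f(\tau')$.

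Suppose that $\eta>0$, and take $\mu$ from Lemma 4.8. By Lemma 4.7 in both directions, $f(\tau)-f(\tau')\in\Gamma_0$. For the polynomials of that lemma,
$$\operatorname{st}\big(f(\tau)-f(\tau')\big)\le\delta_\mu(Q)-\delta_\mu(P).$$
Let $\varepsilon\to0$ and use (A2). Then exchange $\tau$ and $\tau'$ to get the opposite inequality. We obtain
$$\operatorname{st}\big(f(\tau)-f(\tau')\big)=\delta_\mu(K_{\tau'})-\delta_\mu(K_\tau). \tag{4}$$
If ${\rm mix}^\mu(\tau)>{\rm mix}^\mu(\tau')$, the right-hand side is positive, so $f(\tau)>f(\tau')$.

For uniqueness, let $\mu'$ be a probability measure with the stated property. Compare the acyclic triples described by $x^cP^b$ and $x^{c+a}$, for large $c$. If $\delta_{\mu'}(P)<a/b$, then $b\varphi(P)>-a\eta$. If $\delta_{\mu'}(P)>a/b$, then $b\varphi(P)<-a\eta$. Hence $\delta_{\mu'}(P)=-\lambda(P)$ for all $P$, and $\mu'=\mu$ by Lemma 4.8. Every $\mu$ occurs because ${\rm mix}^\mu$ is admissible. ∎

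*Proof of Theorem 4.2.* A product of admissible functions is admissible, which gives one direction. For the other, identify $\Gamma$ with $\mathbb R$ by taking logarithms. If $\eta=0$, take $\mu=0$ and $h=f$. Otherwise $\operatorname{st}(\gamma)=\gamma/\eta$. Let $\mu$ be $\eta$ times the measure in (4). Then (4) states that $h=f/{\rm mix}^\mu$ depends only on the core. As a quotient of admissible functions, $h$ satisfies Properties 1–3.

To prove Property 4, let the graph of $\tau$ be a subgraph of the graph of $\tau'$, with the same $u$ and $v$. Form $\tau_M$ by adding a path of $M$ edges before $u$, one edge after $v$, and an edge from the new first vertex to the new last vertex. These two vertices are the new pair. The core is unchanged, and the walk series is $x+x^{M+1}K_\tau$. Form $\tau'_M$ in the same way. Monotonicity of $f$ gives
$$h(\tau)\,{\rm mix}^\mu(\tau_M)\le h(\tau')\,{\rm mix}^\mu(\tau'_M).$$
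As $M\to\infty$, both mixtures tend to $e^{-\delta_\mu(x)}>0$. Hence $h(\tau)\le h(\tau')$.

For uniqueness, note that paths of lengths 1 and 2 have the same core. Property 1 then forces any such $h$ to equal 1 on acyclic triples. Thus $f$ determines $\delta_\mu(P)$ whenever all exponents of $P$ are at least 2, and by additivity for all $P$. Lemma 4.8 determines $\mu$, and hence $h$. ∎

*Proof of Theorem 4.3.* We first show that $P\prec Q$ implies $\varphi(P)\le\varphi(Q)$. Write $Q-P=\sum_ic_ix^i$, and take an integer $\varrho\ge\sum_i|c_i|$. The lowest nonzero $c_i$ is at least 1, so every coefficient $\sum_{i\le j}c_i\varrho^{j-i}$ of $(Q-P)/(1-\varrho x)$ is nonnegative. Since $R=\infty$, we may apply Lemma 4.6(1) to $(1+\varrho x)P$ and $(1+\varrho x)Q$, with $B=\varrho^2$ and $\ell=2$. Cancelling $\varphi(1+\varrho x)$ proves the claim.

Thus $\varphi$ extends to a nondecreasing homomorphism on the group $\mathcal Q\subseteq U_0$ of quotients $P/Q$. Let $k$ be the least index such that its kernel contains some $Z\in U_k\setminus U_{k+1}$. If the kernel is trivial, put $k=\infty$. For finite $k$, every element of $U_k$ lies between two integer powers of $Z$. This is seen by comparing orders if $k=0$, constant terms if $k=1$, and coefficients of $x^{k-1}$ if $k\ge2$. In all cases, the kernel is therefore $\mathcal Q\cap U_k$.

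Let $\tau$ and $\tau'$ have the same core, and take $P,Q$ from Lemma 4.7, so that $f(\tau)-f(\tau')\le\varphi(P/Q)$. By (A1), for any given finite $j$ we can ensure that ${\rm lex}^j(P)={\rm lex}^j(\tau)$ and ${\rm lex}^j(Q)={\rm lex}^j(\tau')$.

If ${\rm lex}^k(\tau)<{\rm lex}^k(\tau')$, choose a finite $j\le k$ for which ${\rm lex}^j(\tau)<{\rm lex}^j(\tau')$. Then $P/Q\prec1$ and $P/Q\notin U_k$, so $\varphi(P/Q)<0$ and $f(\tau)<f(\tau')$.

If $k$ is finite and ${\rm lex}^k(\tau)={\rm lex}^k(\tau')$, choose $j=k$. Then $\varphi(P/Q)=0$, so $f(\tau)\le f(\tau')$, and equality follows by symmetry. Every $k$ occurs because ${\rm lex}^k$ is admissible. ∎

## 5 Conclusions and Future Work

On unweighted graphs, Katz scores arise from the structural axioms and monotonicity, with no rule for adding up routes. For a nontrivial ranking of pairs with the same core, the designer chooses only a distribution over decay rates and a way of breaking ties. The largest available decay parameter is set by the spectral radii that the function must handle.

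Three questions remain. We have not classified the core factors $h$, which matter when pairs with different cores are compared. We have not determined the possible tie-breaking rules for finite $R$, or for $k=\infty$ in Theorem 4.3.

Finally, weighted graphs will require more than Katz mixtures. Suppose that edges carry one of two weights, $a$ and $b$, and draw a uniformly random sequence of these weights. Score a pair by the expected length of the shortest prefix that contains, as a subsequence, the weights along some walk from $u$ to $v$. With lower scores preferred and $\oplus=+$, this function satisfies all four properties. It gives 4 to two disjoint paths that are both weighted $(a,b)$, and 3 to paths weighted $(a,b)$ and $(b,a)$. No weighted distance or weighted Katz score distinguishes these two graphs.

## References

Boldi, P., and Vigna, S. 2014. Axioms for centrality. *Internet Mathematics* 10(3–4):222–262.

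Chebotarev, P. 2012. The walk distances in graphs. *Discrete Applied Mathematics* 160(10–11):1484–1500.

Cohen, S., and Zohar, A. 2015. An axiomatic approach to link prediction. In *Proceedings of the 29th AAAI Conference on Artificial Intelligence*.

Estrada, E., and Hatano, N. 2008. Communicability in complex networks. *Physical Review E* 77:036111.

Fritz, T. 2023. Abstract Vergleichsstellensätze for preordered semifields and semirings I. *SIAM Journal on Applied Algebra and Geometry* 7(2). arXiv:2003.13835.

Katz, L. 1953. A new status index derived from sociometric analysis. *Psychometrika* 18(1):39–43.

Mu, X.; Pomatto, L.; Strack, P.; and Tamuz, O. 2024. Monotone additive statistics. *Econometrica* 92(4). arXiv:2102.00618.

Pólya, G. 1928. Über positive Darstellung von Polynomen. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich* 73:141–145.

Pomatto, L.; Strack, P.; and Tamuz, O. 2020. Stochastic dominance under independent noise. *Journal of Political Economy* 128(5).

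Williams, R. F. 1973. Classification of subshifts of finite type. *Annals of Mathematics* 98(1):120–153.

Zhu, Z.; Zhang, Z.; Xhonneux, L.-P.; and Tang, J. 2021. Neural Bellman-Ford networks: A general graph neural network framework for link prediction. In *Advances in Neural Information Processing Systems 34*.
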